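# Price-Directed Replenishment: A Short Proof of Duality by Price Adjustment

Claude

*Autonomous unpublished manuscript*

Adelman (2003) bounds the long-run cost of replenishing subsets of items by a pair of math programs, one in dispatch rates and one in prices. His main theorem says that both have optimal solutions, with equal values and complementary slackness. We give a short, self-contained proof in his setting of finitely many items, constant positive consumption rates, finite positive capacities, and positive dispatch costs. Given feasible prices, we choose a plan that minimizes its reduced cost plus half its squared shortfall. Adding the shortfall to the prices keeps them feasible, and improves them unless the plan already proves the theorem. This step is an instance of the classical method of multipliers. The proof uses no linear programming duality, separation theorem, or extreme points. The lower bound on every schedule follows by summing the inventory equations.

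(*Inventory Routing; Price-Directed Operations; Duality; Method of Multipliers*)

## 1. Introduction

This section describes the system, illustrates what prices can certify, and outlines the argument and its sources. The main proof is in §4.3.

### 1.1. System Description

Let $\mathbf I$ be a finite, nonempty set of items. Item $i$ is consumed at rate $\lambda_i>0$ and has storage capacity $\overline S_i>0$. A dispatch serves a subset $I\subseteq\mathbf I$ instantaneously, carries at most $\overline D>0$ units in total, and costs $C_I>0$. All data are finite and quantities are divisible. The aim is to avoid stockouts at the least long-run cost per unit time.

Subsets are nonempty throughout, although admitting an empty dispatch of positive cost would change nothing. Adelman also assumes that $C_I$ is nondecreasing in $I$. We need this only for Corollary 3.

### 1.2. Motivating Example

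Example 3 of Adelman (2003) has two items with $\lambda_A=\lambda_B=2$, $\overline S_A=4$, $\overline S_B=8$, and $\overline D=12$. The costs are $C_A=C_{AB}=4$ and $C_B=2$. Delivering four units of each item every two time units costs $2$ per unit time.

Now price item $A$ at $1$ and item $B$ at $0$. No load is worth more than the dispatch that carries it, while consumption is worth $2$ per unit time. Hence no schedule is cheaper. The duality theorem identifies the best bound that such prices can give.

### 1.3. Price Adjustment

We prove that the optimal prices exist, that their bound equals the optimal cost of a relaxation in dispatch rates, and that an optimal solution of the relaxation uses only dispatches that break even. This is Theorem 3 of Adelman (2003), and our Theorem 2. That the bound holds for every schedule is his Theorem 2, and our Theorem 1.

The duality theorem asks for two quantities to vanish together: the reduced cost $R\ge0$ of a plan and its shortfall $r$ against demand. We therefore minimize $R+\frac12|r|^2$. Adding a little of one dispatch cannot lower the minimum, which shows that the prices can be shifted by $r$. Scaling the plan down cannot lower it either, which shows that the shift gains at least $R+|r|^2$. At optimal prices no gain is possible, so $R=0$ and $r=0$.

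### 1.4. Literature Review

**1.4.1. Inventory Routing.** The model, both programs, and the results reproved here are due to Adelman (2003). The application to industrial gases goes back to Bell et al. (1983).

Adelman's duality proof has four steps. He reduces the price constraints to those given by extreme loads, and applies strong duality to the resulting finite linear program. He then translates solutions in both directions, using Minkowski's theorem, and aggregates the complementary slackness conditions. One can shorten the translation by taking products of rates and loads as variables, but that route still rests on linear programming duality. Our proof replaces all four steps, including the duality theorem they invoke, by Lemma 1 and a compactness argument.

Adelman derives the lower bound from a semi-Markov decision process. We keep his telescoping sum and dispense with the decision process. In later work, Song and Savelsbergh (2007) bound routing costs by a linear program over delivery patterns. Adelman and Klabjan (2005) develop an infinite-dimensional duality theory for the control problem itself, which we do not address.

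**1.4.2. Multipliers and Least Squares.** Up to a constant, the function we minimize is the augmented Lagrangian of Hestenes (1969) and Powell (1969), and the shift by $r$ is their multiplier update. Rockafellar (1973, 1976) showed that in convex programming this update is a proximal step on the dual, so it leaves optimal multipliers fixed. Lemma 1 is an instance of that principle, proved here directly.

Reading a certificate from a least-squares residual is also familiar from proofs of Farkas' lemma, such as those of Dax (1997) and Kager (2022). Kager uses the same two perturbations as we do. Those proofs must work to show that a nearest point exists, whereas here positive costs give compactness at once. We claim only the application of these ideas to Adelman's theorem, and we use none of the cited results as a premise.

## 2. Single-Item Analysis

This section is an illustration and is not used later. With one item, the largest load is $m=\min\{\overline S,\overline D\}$, and a price $V$ is feasible when $V\le C/m$. Delivering at rate $x\ge0$ in full loads has reduced cost $R=(C/m-V)x$ and shortfall $r=\lambda-x$. Minimizing $R+\frac12r^2$ over $x\geq0$ gives

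$$
r=\min\{\lambda,\ C/m-V\}.
$$

Thus $V+r$ is again feasible, and it exceeds $V$ unless $V=C/m$. At that price the minimizer meets demand exactly and has zero reduced cost.

## 3. The Multi-Item Formulation

Vectors lie in $\mathbb R^{\mathbf I}$, inequalities between them are componentwise, and $|\cdot|$ is the Euclidean norm. The loads that a dispatch to $I$ can carry form the compact convex set

$$
\mathbf D_I=\Big\{e:\ 0\le e\le\overline S,\quad \sum_i e_i\le\overline D,\quad e_i=0\ \ \forall i\notin I\Big\}.
$$

Fix initial inventories $0\le s_1\le\overline S$. For $n=1,2,\dots$, a *schedule* specifies a subset $I_n$, a load $q_n\in\mathbf D_{I_n}$, and a time $T_n\ge0$ until the next dispatch. The inventories $s_n$ just before dispatch $n$ must satisfy

$$
s_{n+1}=s_n+q_n-\lambda T_n,\qquad s_n\ge0,\qquad s_n+q_n\le\overline S. \tag{1}
$$

Write $A_N=\sum_{n\le N}C_{I_n}$ and $t_N=\sum_{n\le N}T_n$. The control problem is

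$$
\text{(CONTROL)}\qquad \text{minimize}\ \ \limsup_{N\to\infty}A_N/t_N\quad\text{over all schedules},
$$

where $A_N/0=+\infty$. Summing (1) gives

$$
\sum_{n\le N}q_n=\lambda t_N+s_{N+1}-s_1,\qquad 0\le s_{N+1}\le\overline S. \tag{2}
$$

## 4. Math-Programming Relaxation

### 4.1. Primal and Dual Models

A *plan* $(Z,d)$ assigns to each subset $I$ a dispatch rate $Z_I\ge0$ and a load $d_I\in\mathbf D_I$. It need not meet demand. Adelman's programs are

$$
\text{(NLP)}\qquad \text{minimize}\ \sum_I C_IZ_I\quad\text{over plans with}\quad \sum_I Z_Id_I=\lambda,
$$

$$
\text{(D)}\qquad \text{maximize}\ \lambda\cdot V\quad\text{subject to}\quad V\cdot e\le C_I\quad\forall I,\ \forall e\in\mathbf D_I.
$$

The prices $V$ are unrestricted in sign. Given $V$ feasible for (D), define the *delivery rate*, *shortfall*, and *reduced cost* of a plan by

$$
x=\sum_I Z_Id_I,\qquad r=\lambda-x,\qquad R=\sum_I Z_I\,(C_I-V\cdot d_I).
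$$

Every summand of $R$ is nonnegative, and

$$
\sum_I C_IZ_I=\lambda\cdot V+R-V\cdot r. \tag{3}
$$

### 4.2. The Lower Bound

**Theorem 1.** *If $V$ is feasible for* (D), *then every schedule satisfies $\liminf_{N\to\infty}A_N/t_N\ge\lambda\cdot V$.*

*Proof.* Taking the inner product of (2) with $V$ gives

$$
A_N=(\lambda\cdot V)\,t_N+\sum_{n\le N}(C_{I_n}-V\cdot q_n)+V\cdot(s_{N+1}-s_1). \tag{4}
$$

The sum is nonnegative, and the last term is at most $B=\sum_i|V_i|\,\overline S_i$ in absolute value. Hence $(\lambda\cdot V)t_N\le A_N+B$, and so

$$
\frac{A_N}{t_N}\ge(\lambda\cdot V)\,\frac{A_N}{A_N+B}.
$$

The right side tends to $\lambda\cdot V$ because $A_N\ge N\min_IC_I\to\infty$. □

### 4.3. Duality

**Lemma 1 (Price Adjustment).** *If $V$ is feasible for* (D), *there is a plan for which $V+r$ is feasible for* (D) *and*

$$
\lambda\cdot r\ \ge\ R+|r|^2. \tag{5}
$$

*Proof.* Choose a plan that minimizes the continuous function $\Phi=R+\frac12|r|^2$. One exists because the plans with $\Phi\le\frac12|\lambda|^2$ include those with $Z=0$ and form a compact set. Indeed, on this set $R$ and $r$ are bounded, so (3) and $C_I>0$ bound $Z$.

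*Add a dispatch.* Fix $I$, $e\in\mathbf D_I$, and $t>0$. Replace $Z_I$ by $Z_I+t$ and $d_I$ by $(Z_Id_I+te)/(Z_I+t)$, which lies in $\mathbf D_I$ by convexity. This adds $t(C_I-V\cdot e)$ to $R$ and turns $r$ into $r-te$. By minimality,

$$
0\le t\,\big(C_I-(V+r)\cdot e\big)+\tfrac12t^2|e|^2.
$$

Dividing by $t$ and letting $t\downarrow0$ gives $(V+r)\cdot e\le C_I$. Thus $V+r$ is feasible.

*Scale down.* For $0<t<1$, replace $Z$ by $(1-t)Z$. This turns $R$ into $(1-t)R$ and $r$ into $r+tx$. By minimality,

$$
0\le t\,(r\cdot x-R)+\tfrac12t^2|x|^2.
$$

The same limit gives $R\le r\cdot x=\lambda\cdot r-|r|^2$. □

**Theorem 2.** *Program* (D) *has an optimal solution. For every optimal solution $V^*$, there is an optimal solution $(Z^*,d^*)$ of* (NLP) *such that*

$$
\text{(no duality gap)}\qquad \sum_I C_IZ_I^*=\lambda\cdot V^*, \tag{6}
$$

$$
\text{(complementary slackness)}\qquad Z_I^*\,(V^*\cdot d_I^*-C_I)=0\quad\forall I. \tag{7}
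$$

*Proof.* The feasible prices with $\lambda\cdot V\ge0$ form a closed set containing $0$. The constraint for $I=\{i\}$ gives $V_i\le C_{\{i\}}/\min\{\overline S_i,\overline D\}$. Since every $\lambda_i>0$, these upper bounds and $\lambda\cdot V\ge0$ also bound each $V_i$ from below. The set is therefore compact, and (D) has an optimal solution.

Apply Lemma 1 to any optimal $V^*$, and call the resulting plan $(Z^*,d^*)$. As $V^*+r$ is feasible and $V^*$ is optimal,

$$
0\ \ge\ \lambda\cdot r\ \ge\ R+|r|^2.
$$

Hence $r=0$ and $R=0$. The first equation says that the plan is feasible for (NLP). The second gives (7), because $R$ is a sum of nonnegative terms. Equation (3) now gives (6). It also shows that every plan with zero shortfall costs at least $\lambda\cdot V^*$, so $(Z^*,d^*)$ is optimal. □

Together, Theorems 1 and 2 show that the optimal value of (NLP) is a lower bound on the cost rate of every schedule. They do not assert that a schedule attains it.

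The proof of Theorem 2 never uses the fact that the sets $\mathbf D_I$ are polytopes. It applies to any finite family of nonempty compact convex load sets with positive costs, provided each item can be delivered alone in some positive quantity.

## 5. Further Consequences

The main proof is now complete. For convenience we also recover Adelman's three remaining theorems, his Theorems 1, 5, and 4, in that order.

**Corollary 1 (Long-Run Averages).** *Suppose that, along a schedule, the number of dispatches to $I$ among the first $N$, divided by $t_N$, has a finite limit $Z_I$ for each $I$. Suppose also that the average load of these dispatches converges to some $d_I$ whenever $Z_I>0$, and put $d_I=0$ otherwise. Then $(Z,d)$ is feasible for* (NLP), *and its cost is $\lim_N A_N/t_N$.*

*Proof.* Since $N/t_N\to\sum_IZ_I<\infty$, we have $t_N\to\infty$. Each $d_I$ lies in $\mathbf D_I$, which is closed, convex, and contains $0$. Divide (2) by $t_N$. The dispatches to $I$ contribute $Z_Id_I$ to the limit of the left side; when $Z_I=0$, this holds because loads are bounded. The right side tends to $\lambda$. Grouping $A_N/t_N$ by subsets in the same way gives the cost. □

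**Corollary 2 (Certificate of Optimality).** *Let $V^*$ be optimal for* (D). *A schedule with $t_N\to\infty$ and $V^*\cdot q_n=C_{I_n}$ for all but finitely many $n$ is optimal for* (CONTROL).

*Proof.* With $V=V^*$, the last two terms of (4) are bounded. Thus $A_N/t_N\to\lambda\cdot V^*$, which is the bound of Theorem 1. □

**Corollary 3 (Eligible Subsets).** *Suppose $C_J\le C_I$ whenever $J\subseteq I$. Then* (NLP) *has an optimal solution with $Z_I=0$ for every $I$ such that $\sum_{i\in I}\overline S_i-\max_{i\in I}\overline S_i\ge\overline D$.*

*Proof.* Call the other subsets *eligible*. Singletons are eligible, so Theorem 2 also holds for the two programs restricted to eligible subsets. It therefore suffices to show that every $V$ feasible for the restricted dual is feasible for (D).

Fix $I$. We maximize $V\cdot e$ over $\mathbf D_I$ by filling the positively priced items of $I$ in order of decreasing price, until the load reaches $\overline D$ or no such items remain. If the resulting load $e$ is zero, there is nothing to check. Otherwise let $J$ be its support and $j$ the last item served. All other items of $J$ are full and $e_j>0$, so $\sum_{i\in J}\overline S_i-\overline S_j<\overline D$. Hence $J$ is eligible, and $V\cdot e\le C_J\le C_I$. □
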